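# An $O(n^{3/2}\log n\kappa)$-iteration primal-dual affine algorithm for exact linear programming

Claude

*Autonomous unpublished manuscript*

**Abstract**

The potential reduction algorithm of Gonzaga and Todd solves a linear program with $n$ variables and integer data of size $L$ in $O(\sqrt n\,L)$ iterations. We show that their iteration, applied to a sequence of auxiliary problems with $O(n)$ variables, gives exact primal and dual optimal solutions in $O(n^{3/2}\log n\kappa)$ iterations. Here $\kappa$ is the largest absolute entry in any simplex tableau of the constraint matrix. We use exact real arithmetic and assume that an optimal solution exists. Neither a starting point nor the value of $\kappa$ is needed. Thus $L$ can be replaced by $\min\{L,\ n\log n\kappa\}$. Among iteration bounds that do not depend on the right-hand side or the costs, the best published one known to us is larger by a factor of $n\log n$. The main step reduces an exact problem with $m$ equations and a known bound on $\kappa$ to $O(n)$ approximate problems, where earlier reductions use $O(mn)$.

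## 1. Introduction

We study the number of interior-point iterations needed to solve exactly the problem

$$\text{(P)}\qquad \min\ c^Tx,\qquad Ax=b,\quad x\ge 0,$$

where $A$ is a real $m\times n$ matrix of rank $m$ and $n\ge2$.

Gonzaga and Todd [8] reduce a primal-dual potential function by moving either the primal or the dual iterate. For integer data of size $L$ and a suitable interior starting pair, they prove a bound of $O(\sqrt n\,L)$ iterations. This bound grows without limit as $b$ and $c$ are given more digits, even if $A$ is a network matrix. We organize the same iterations so that $O(n^{3/2}\log n\kappa)$ of them suffice for all $b$ and $c$ for which (P) has an optimal solution. The number $\kappa=\kappa(A)$ is the circuit imbalance, defined in section 2. It equals 1 when $A$ is totally unimodular.

Bounds depending only on $A$ go back to Tardos [14]. They are usually stated in terms of the largest spectral norm $\bar\chi$ of a tableau, which satisfies $\kappa\le\bar\chi\le n\kappa$, or of its infimum $\bar\chi^*$ over positive column scalings.

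| Method | Iterations |
|---|---|
| Vavasis and Ye [15] | $O(n^{3.5}\log n\bar\chi)$ |
| Dadush, Huiberts, Natura and Végh [2] | $O(n^{2.5}\log n\,\log n\bar\chi^*)$ |
| This paper, after the column scaling of [2] | $O(n^{1.5}\log n\bar\chi^*)$ |

The closest earlier work is that of Dadush, Natura and Végh [4], who solve (P) with $O(mn)$ calls to an approximate solver. We need $O(n)$ calls. Bounds of another kind, in terms of piecewise linear approximations of the central path, are developed in [1, 3].

We do not lower the exponent of $n$ in $O(\sqrt n\,L)$, and we do not prove the $O(n^{1/4}L)$ behavior anticipated in [8]. Our gain over [8] occurs when $L$ is large compared with $n\log n\kappa$. Lee and Sidford [11] improve the other factor, replacing $\sqrt n$ by $\sqrt m$ up to logarithms, but their bound still depends on $b$ and $c$. A recent preprint [16] announces a strongly polynomial algorithm using $O(nm^2+m^{50})$ operations. Our bound of $n^{\omega+1+o(1)}\log n\kappa$ expected operations, where $\omega$ is the exponent of matrix multiplication, is not strongly polynomial. For $m$ proportional to $n$ it is the smaller of the two unless $\log\kappa$ is a very high power of $n$.

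It is convenient to describe the dual by its slacks. Let

$$\mathcal X:=\{x:Ax=b\},\qquad \mathcal S:=\{c-A^Ty:y\in\mathbb R^m\}.$$

If the rows of $F$ form a basis of the null space of $A$, then $\mathcal S=\{s:Fs=Fc\}$. An *optimal pair* is a nonnegative pair $(x^*,s^*)\in\mathcal X\times\mathcal S$ with $x^{*T}s^*=0$. We assume throughout that one exists. The vector of ones is $e$, and a maximum over the empty set is 0. We count arithmetic operations, comparisons and square roots on real numbers.

Informally, the positive components of $x^*$ and of $s^*$ occupy at most $n$ orders of magnitude in all, although these may be arbitrarily far apart. One approximate problem examines one primal order together with one dual order. Examining such combinations one at a time leads to a quadratic count. We examine many at once, on disjoint sets of variables, and the count becomes linear.

Several ingredients are borrowed. Bounding optimal solutions through circuits is the proximity technique of [14, 4]. Ordering the variables in layers comes from [15], and passing over unoccupied scales is familiar from Orlin's network algorithm [12]. Repeatedly squaring a guess for the condition number follows [15, 4]. Our constraint $x+s\ge\theta e$ is in the spirit of Freund, Roundy and Todd [6]. The new parts are the chain of bounds in section 3, the rule for updating all of it with one auxiliary problem, and the count in section 4.

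Section 2 shows how one run of the Gonzaga–Todd algorithm separates variables that are small in the primal from variables that are small in the dual. Section 3 states the algorithm, section 4 proves the bounds, and section 5 has some concluding remarks.

## 2. Preliminaries

### 2.1 Tableaus and circuits

For a basis $B$, let $T:=A_B^{-1}A$ be the tableau, with rows indexed by $B$. Let $\hat x\in\mathcal X$ and $\hat s\in\mathcal S$ be the basic solutions, which vanish off $B$ and on $B$ respectively. They need not be nonnegative. For all $x\in\mathcal X$ and $s\in\mathcal S$,

$$\hat x_i=\sum_jT_{ij}x_j\quad(i\in B),\qquad \hat s_j=s_j-\sum_{i\in B}T_{ij}s_i\quad(j\notin B).\tag{1}$$

**Definition 2.1.** The *circuit imbalance* $\kappa(A)$ is the maximum of 1 and the numbers $|T_{ij}|$, over all bases and all $i,j$.

A *circuit vector* of $A$ is a nonzero vector of minimal support in its null space. We use three standard facts; see [5, 13].

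* **(C1)** $\kappa(A)$ is the largest ratio $|g_i/g_j|$ of two nonzero components of a circuit vector $g$, or 1 if there is no circuit vector.
* **(C2)** $\kappa(F)=\kappa(A)$.
* **(C3)** Every $z$ with $Az=0$ is a sum of at most $n$ circuit vectors $g$, each having $g_i$ between 0 and $z_i$ for all $i$.

### 2.2 Solving inequalities by primal or dual steps

For a linear program in standard form with $\bar n$ variables, let

$$\phi(x,s):=(\bar n+2\sqrt{\bar n})\ln x^Ts-\sum_j\ln x_js_j .$$

Gonzaga and Todd [8, Corollary 2.1 and Proposition 3.1] prove the following. From any strictly feasible pair, an explicit scaled projected gradient step in $x$ alone or in $s$ alone gives a strictly feasible pair and lowers $\phi$ by at least $1/40$. An *iteration* will always mean such a step.

**Proposition 2.1.** Let $G\in\mathbb R^{k\times n}$ and $h\in\mathbb R^k$ have entries of absolute value at most $R$, where $R\ge1$, and let $\bar n=k+2n$. In $O(\sqrt{\bar n}\log\bar nR)$ iterations on a problem with $\bar n$ variables we can compute a vector $z$ with the following property. If some $z^\circ$ satisfies

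$$\|z^\circ\|_\infty\le R,\qquad Gz^\circ\ge h+e/R,\tag{2}$$

then $Gz\ge h$.

**Proof.** Consider

$$\min\ t,\qquad Gz+te\ge h,\quad -Re\le z\le Re .$$

Its dual is in standard form, with $\bar n$ nonnegative variables $(\lambda,\lambda^+,\lambda^-)$ and equations $e^T\lambda=1$ and $\lambda^+-\lambda^-=G^T\lambda$. Put $\mu:=2\bar nR^2$ and start from

$$z=0,\qquad t=k\mu,\qquad\lambda=e/k,\qquad\lambda^\pm=(\mu/R)e\pm G^Te/(2k).$$

Every product of a slack and its multiplier is within $R^2=\mu/(2\bar n)$ of $\mu$. The pair is strictly feasible, and its duality gap is at most $2\bar n\mu$.

In the generic notation $(x,s)$ we have

$$\phi=2\sqrt{\bar n}\ln x^Ts+\bar n\ln\bar n+\psi,\qquad \psi:=\sum_j\ln\frac{x^Ts}{\bar n\,x_js_j}\ge0 .$$

Initially $\psi\le\bar n\ln\frac{2\bar n+1}{2\bar n-1}\le2$. Hence the gap is below $1/R$ once the number of iterations exceeds $80+80\sqrt{\bar n}\ln(2\bar n\mu R)$. Under (2) the optimal value is at most $-1/R$. The current $t$ is then negative, so $Gz\ge h$. ∎

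### 2.3 Splitting the variables

Fix $K\ge2$, to be thought of as an upper bound on $\kappa(A)$, and set

$$E:=nK,\qquad\theta:=16E^2,\qquad\Gamma:=E^7,\qquad M:=E\,\Gamma^6 .\tag{3}$$

Note that $E\ge4$ and $n\le E/2$.

Let $\hat A$ be an $m\times n$ matrix whose columns in a set $B$ form an identity matrix. Let $x^0$ and $s^0$ satisfy $\|x^0\|_\infty,\|s^0\|_\infty\le M$, and put

$$\hat{\mathcal X}:=\{x:\hat Ax=\hat Ax^0\},\qquad\hat{\mathcal S}:=\{s^0+\hat A^Ty:y\in\mathbb R^m\}.$$

**Definition 2.2.** A *near-solution* is a pair $\xi,\sigma\ge0$ with $\xi^T\sigma=0$ such that $\xi$ is within $E$ of $\hat{\mathcal X}$ and $\sigma$ is within $E$ of $\hat{\mathcal S}$, in the maximum norm.

In the next result it is essential that the bound $\Gamma$ is much smaller than the size $M$ of the data.

**Proposition 2.2.** Suppose that $\kappa(\hat A)\le K$ and that a near-solution exists. One application of proposition 2.1, with $k=3n+1$ and $R=E^{91}$, gives a set $Z\subseteq\{1,\dots,n\}$ such that every near-solution satisfies

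$$\xi_j\le\Gamma\quad(j\in Z),\qquad\sigma_j\le\Gamma\quad(j\notin Z).$$

**Proof.** Let $\mathcal X':=\hat{\mathcal X}+2Ee$ and $\mathcal S':=\hat{\mathcal S}+2Ee$. We look for $x\in\mathcal X'$ and $s\in\mathcal S'$ with

$$x\ge0,\qquad s\ge0,\qquad x+s\ge\theta e,\qquad x^Ts\le2n\theta^2 .\tag{4}$$

Let $C$ be the complement of $B$ and let $Q:=\hat A_C$. The two affine spaces are given by

$$x_B=\hat b-Qx_C,\qquad s_C=\hat c+Q^Ts_B,$$

where $\|\hat b\|_\infty,\|\hat c\|_\infty\le E(M+2E)\le E^{45}$. On these spaces $x^Ts=\hat b^Ts_B+\hat c^Tx_C$. So (4) is a system of $3n+1$ linear inequalities in $z=(x_C,s_B)\in\mathbb R^n$, with all data bounded by $R$.

We next verify (2). Since a near-solution exists, $\hat{\mathcal X}+Ee$ contains a nonnegative vector, and therefore a nonnegative basic solution. By (1), applied to $x^0+Ee$, the components of this basic solution are at most $E(M+E)$. Adding $Ee$ gives $x^1\in\mathcal X'$ with $e\le x^1\le E^{45}e$. By (C2) there is likewise $s^1\in\mathcal S'$ with $e\le s^1\le E^{45}e$.

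Both spaces thus contain positive vectors, so there is a central pair $(x^\circ,s^\circ)\in\mathcal X'\times\mathcal S'$, positive and with $x_j^\circ s_j^\circ=\theta^2$ for all $j$. From $(x^\circ-x^1)^T(s^\circ-s^1)=0$ we get

$$e^Tx^\circ+e^Ts^\circ\le(x^\circ)^Ts^1+(x^1)^Ts^\circ=n\theta^2+(x^1)^Ts^1\le R .$$

All components of the central pair therefore lie in $[1/R,R]$. Also $x^\circ+s^\circ\ge2\theta e$ and $(x^\circ)^Ts^\circ=n\theta^2$. This proves (2), and proposition 2.1 gives a solution $(x,s)$ of (4). We set

$$Z:=\{j:s_j>x_j\}.$$

Now let $(\xi,\sigma)$ be any near-solution. There are $\xi'\in\mathcal X'$ and $\sigma'\in\mathcal S'$ with

$$\xi\le\xi'\le\xi+3Ee,\qquad\sigma\le\sigma'\le\sigma+3Ee .$$

Take $j\notin Z$, so that $x_j\ge\theta/2$. We may assume $\sigma_j>0$. Then $\xi_j=0$, and $x_j-\xi'_j\ge\theta/2-3E\ge\theta/4$. Applying (C3) to $x-\xi'$ gives a circuit vector $g$ of $\hat A$ with $g_j\ge\theta/(4n)$ and with each $g_i$ between 0 and $x_i-\xi_i'$. By (C1), its nonzero components satisfy

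$$4E=\frac{\theta}{4nK}\le|g_i|\le Kg_j .$$

If $g_i>0$, then $g_i\le x_i$. If $g_i<0$, then $\xi_i'\ge|g_i|\ge4E$, so that $\xi_i>0$, $\sigma_i=0$ and $\sigma_i'\le3E$. Since $g$ is orthogonal to $\sigma'-s$,

$$g_j\sigma_j'-3E\cdot nKg_j\ \le\ g^T\sigma'\ =\ g^Ts\ \le\ x^Ts\ \le\ 2n\theta^2 .$$

Dividing by $g_j$ yields

$$\sigma_j\le\sigma_j'\le8n^2\theta+3E^2\le32E^4+3E^2\le\Gamma .$$

For $j\in Z$ we have $s_j\ge\theta/2$. By (C2), the same argument with the two spaces interchanged gives $\xi_j\le\Gamma$. ∎

## 3. The algorithm

The algorithm carries no feasible point from one auxiliary problem to the next. It keeps only bounds on the optimal pairs.

### 3.1 Chains

**Definition 3.1.** A *cut* is a set $N\subseteq\{1,\dots,n\}$ with two labels $\alpha,\beta\in[0,\infty]$. It is *valid* if every optimal pair satisfies

$$x_j^*\le\alpha\quad(j\in N),\qquad s_j^*\le\beta\quad(j\notin N).$$

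A *chain* is a list of cuts $(N_k,\alpha_k,\beta_k)$, $0\le k\le r$, with

$$\emptyset=N_0\subsetneq\dots\subsetneq N_r=\{1,\dots,n\},\qquad0=\alpha_0\le\dots\le\alpha_r,\qquad\beta_0\ge\dots\ge\beta_r=0,$$

in which only $\alpha_r$ and $\beta_0$ may be infinite. It is valid if all its cuts are.

Our goal is a valid cut with both labels zero.

An update will produce a nested list in which sets may repeat and labels may be out of order. To *tidy* such a list, replace each $\alpha_k$ by $\min_{l\ge k}\alpha_l$ and each $\beta_k$ by $\min_{l\le k}\beta_l$. Then replace cuts having the same set by a single cut carrying the smallest of their $\alpha$'s and the smallest of their $\beta$'s. Tidying preserves validity.

Given a chain, choose a basis $B$ greedily, scanning first the columns in $N_r\setminus N_{r-1}$, then those in $N_{r-1}\setminus N_{r-2}$, and so on. We call $B$ *adapted* to the chain. Each column outside $N_k$ is spanned by basic columns outside $N_k$, so

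$$T_{ij}=0\qquad\text{if } i\in B\cap N_k\text{ and } j\notin N_k .\tag{5}$$

From the basic solutions of $B$ define

$$p_k:=\max_{i\in N_k}|\hat x_i|,\qquad q_k:=\max_{j\notin N_k}|\hat s_j| .$$

If $K\ge\kappa(A)$, then (1) and (5) show that every optimal pair satisfies

$$p_k\le E\max_{j\in N_k}x_j^*,\qquad q_k\le E\max_{j\notin N_k}s_j^* .\tag{6}$$

### 3.2 Splitting blocks

Choose indices $0=k_0<k_1<\dots<k_u=r$. Each consecutive pair $(k,l)$ of them is a *block*. The block has variables $J:=N_l\setminus N_k$ and finite *thresholds*

$$\alpha:=\max\{\alpha_k,\ p_l/M\},\qquad\beta:=\max\{\beta_l,\ q_k/M\}.\tag{7}$$

Let $T^J$ be the submatrix of $T$ with rows $B\cap J$ and columns $J$.

To *split* the blocks, let $\hat A$ be the block diagonal matrix formed from the matrices $T^J$. For each block put $x_J^0:=\hat x_J/\alpha$ and $s_J^0:=\hat s_J/\beta$. By (7), a zero denominator occurs only with a zero numerator, and we then take the quotient to be zero. Thus $\|x^0\|_\infty,\|s^0\|_\infty\le M$. Compute $Z$ as in proposition 2.2. The *new cut* of the block $(k,l)$ is

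$$\bigl(N_k\cup(Z\cap J),\ \Gamma\alpha,\ \Gamma\beta\bigr).\tag{8}$$

A single auxiliary problem serves all the blocks.

**Proposition 3.1.** If $K\ge\kappa(A)$ and the chain is valid, then all the cuts (8) are valid.

**Proof.** By (5), $T$ is block triangular with diagonal blocks $T^J$. A basis $B'$ of $\hat A$ is a union of bases of these blocks. The submatrix $T_{B'}$ is then block triangular and nonsingular, so $B'$ is a basis of $A$. Its tableau $T_{B'}^{-1}T$ has the corresponding tableaus of the $T^J$ as its diagonal blocks. Hence $\kappa(\hat A)\le\kappa(A)\le K$.

Fix an optimal pair and a block $(k,l)$. By (1) and (5),

$$\hat x_i=\sum_{j\in J}T_{ij}x_j^*+\sum_{j\in N_k}T_{ij}x_j^*\qquad(i\in B\cap J),$$

$$\hat s_j=s_j^*-\sum_{i\in B\cap J}T_{ij}s_i^*-\sum_{i\in B\setminus N_l}T_{ij}s_i^*\qquad(j\in J\setminus B).$$

In absolute value, the last sum in the first line is at most $E\alpha_k\le E\alpha$, and the last sum in the second is at most $E\beta_l\le E\beta$. So changing the basic components of $x_J^*$ by at most $E\alpha$ gives a solution of $T^Jx=T^J\hat x_J$. Changing the nonbasic components of $s_J^*$ by at most $E\beta$ gives $\hat s_J+(T^J)^Ts^*_{B\cap J}$.

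Take $\varepsilon>0$, and in each block let $\bar\alpha,\bar\beta$ be the thresholds with any zero replaced by $\varepsilon$. We still have $x_J^0=\hat x_J/\bar\alpha$ and $s_J^0=\hat s_J/\bar\beta$. The previous paragraph shows that $\xi_J:=x_J^*/\bar\alpha$ and $\sigma_J:=s_J^*/\bar\beta$, taken over all blocks, form a near-solution.

Proposition 2.2 now gives $x_j^*\le\Gamma\bar\alpha$ on $Z\cap J$ and $s_j^*\le\Gamma\bar\beta$ on $J\setminus Z$. The set $Z$ depends neither on $\varepsilon$ nor on the optimal pair, so we may let $\varepsilon\to0$. Finally, $x_j^*\le\alpha_k\le\Gamma\alpha$ on $N_k$, and $s_j^*\le\beta_l\le\Gamma\beta$ outside $N_l$. ∎

### 3.3 Statement

Each round has two stages, which differ in how they choose the blocks and in which old cuts they keep.

**Algorithm**

Given $K\ge2$, start from the chain $(\emptyset,0,\infty)$, $(\{1,\dots,n\},\infty,0)$.

**Repeat** the following round, at most $2n+1$ times, until some cut has both labels zero.

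* **Merging stage.**
  1. Compute an adapted basis and the numbers $p_k,q_k$.
  2. Set $k\leftarrow0$. While $k<r$, let $l$ be the least index greater than $k$ such that
  $$l=r\quad\text{or}\quad p_{l+1}>M\alpha_k\quad\text{or}\quad q_k>M\beta_l,\tag{9}$$
  make $(k,l)$ a block, and set $k\leftarrow l$.
  3. Split the blocks.
  4. Keep the new cuts, the old cuts $0$ and $r$, and the old cut $k$ of each block $(k,l)$ whose threshold satisfies $\alpha>\alpha_k$. Discard the other old cuts, and tidy.

* **Refining stage.**
  1. Compute an adapted basis and the numbers $p_k,q_k$ for the new chain.
  2. Make every pair $(k,k+1)$ a block, and split the blocks.
  3. Keep all old and new cuts, and tidy.

**end.**

In both stages, the new cut of the block $(k,l)$ is listed between the positions of the old cuts $k$ and $l$.

**Remarks**

a) A stage costs one Gaussian elimination and $O(\sqrt n\log nK)$ iterations on a problem with $5n+1$ variables. If $K\ge\kappa(A)$, proposition 3.1 shows that all the chains are valid.

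b) We shall also run the algorithm with values of $K$ that may be too small. Such a run is abandoned if a computed tableau has an entry exceeding $K$ in absolute value. Otherwise the data of (4) are still bounded by $R$, so every step is defined and obeys the same cost bound, although the cuts may be invalid.

## 4. The number of iterations

Suppose for now that $K\ge\kappa(A)$, and fix an optimal pair $(x^*,s^*)$. We measure the labels on a logarithmic scale from which the unoccupied ranges have been removed. Let

$$I_P:=\bigcup_{j:\,x_j^*>0}\bigl[\log_\Gamma x_j^*-6,\ \log_\Gamma x_j^*\bigr].$$

For $0<\alpha\le\infty$, let $f_P(\alpha)$ be the total length of $I_P\cap(-\infty,\log_\Gamma\alpha]$, and put $f_P(0):=-\infty$. Define $f_D$ from $s^*$ in the same way. These functions are used only in the analysis. They are nondecreasing, they are nonnegative at positive arguments, and

$$f_P(\Gamma\alpha)\le f_P(\alpha)+1,\qquad f_D(\Gamma\beta)\le f_D(\beta)+1,\qquad f_P(\infty)+f_D(\infty)\le6n .\tag{10}$$

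The last inequality holds because $x^*$ and $s^*$ have disjoint supports.

For a valid chain we also have

$$f_P(p_k/M)\le f_P(\alpha_k)-6,\qquad f_D(q_k/M)\le f_D(\beta_k)-6 .\tag{11}$$

The first inequality is trivial if $p_k=0$. Otherwise (6) gives $j\in N_k$ with

$$\Gamma^6p_k/M=p_k/E\le x_j^*\le\alpha_k .$$

The whole interval that $j$ contributes to $I_P$ then lies between $\log_\Gamma(p_k/M)$ and $\log_\Gamma\alpha_k$. The second inequality is proved in the same way.

We attach two numbers to a chain:

$$\Phi:=\max_{0\le k<r}\{f_P(\alpha_{k+1})+f_D(\beta_k)\},\qquad\Psi:=\max_{0\le k\le r}\{f_P(\alpha_k)+f_D(\beta_k)\}.$$

The same formulas apply to a list before it is tidied. Tidying increases neither number, since it only lowers labels and removes terms.

**Proposition 4.1.** If a merging stage changes $(\Phi,\Psi)$ to $(\Phi',\Psi')$, then

$$\Phi'\le\Phi+2,\qquad\Psi'\le\Phi-4 .$$

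**Proof.** Let $(k,l)$ be a block with thresholds $\alpha,\beta$. We first show that

$$\alpha\le\alpha_{k+1},\qquad\beta\le\beta_{l-1},\qquad\text{and }\ \alpha=\alpha_k\ \text{ if }\ l>k+1 .\tag{12}$$

If $l>k+1$, the index $l-1$ failed the test (9). Thus $p_l\le M\alpha_k$ and $q_k\le M\beta_{l-1}$, and (12) follows from (7). If $l=k+1$, then (6) gives $p_l\le M\alpha_{k+1}$ and $q_k\le M\beta_k$, and (12) follows again.

Next we claim that

$$f_P(\alpha)+f_D(\beta)\le\Phi-6 .\tag{13}$$

If $\beta>\beta_l$, then $\beta=q_k/M$. By (11) and (12), the left side of (13) is at most $f_P(\alpha_{k+1})+f_D(\beta_k)-6$.

If $\beta=\beta_l$, the third alternative in (9) is false, so one of the first two holds. When $l=r$ we have $\beta=0$ and (13) is trivial. Otherwise $p_{l+1}>M\alpha_k$. Since also $p_{l+1}\ge p_l$, we get $\alpha\le p_{l+1}/M$. By (11), the left side of (13) is then at most $f_P(\alpha_{l+1})-6+f_D(\beta_l)$. This proves the claim.

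By (10) and (13), every new cut contributes at most $\Phi-4$ to $\Psi'$. The two end cuts contribute $-\infty$. Any other old cut $k$ that is kept has $\alpha>\alpha_k$ in its block. Then $l=k+1$ by (12), and $\alpha_k<p_{k+1}/M$. By (11), this cut contributes at most $f_P(\alpha_{k+1})-6+f_D(\beta_k)\le\Phi-6$. Hence $\Psi'\le\Phi-4$.

To bound $\Phi'$, we apply (10) and (12) to the three kinds of consecutive cuts in the list before tidying.

* The old cut $k$ is followed by the new cut of the block $(k,l)$. The term is
$$f_P(\Gamma\alpha)+f_D(\beta_k)\le f_P(\alpha_{k+1})+f_D(\beta_k)+1 .$$
* The new cut of the block $(k,l)$ is followed by the old cut $l$. The term is
$$f_P(\alpha_l)+f_D(\Gamma\beta)\le f_P(\alpha_l)+f_D(\beta_{l-1})+1 .$$
* The new cut of the block $(k,l)$ is followed by the new cut of the next block. The old cut $l$ was then discarded, so the first threshold of the next block equals $\alpha_l$. The term is
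$$f_P(\Gamma\alpha_l)+f_D(\Gamma\beta)\le f_P(\alpha_l)+f_D(\beta_{l-1})+2 .$$

Each term is at most $\Phi+2$. ∎

**Proposition 4.2.** If a refining stage starts with the values $(\Phi,\Psi)$, it ends with

$$\Phi'\le1+\max\{\Psi,\ \Phi-6\}.$$

**Proof.** Before tidying, old and new cuts alternate. For the block $(k,k+1)$, (7), (10) and (11) give

$$f_P(\Gamma\alpha)+f_D(\beta_k)\le1+\max\{f_P(\alpha_k),\ f_P(\alpha_{k+1})-6\}+f_D(\beta_k),$$

$$f_P(\alpha_{k+1})+f_D(\Gamma\beta)\le1+f_P(\alpha_{k+1})+\max\{f_D(\beta_{k+1}),\ f_D(\beta_k)-6\}.$$

Both right sides are at most $1+\max\{\Psi,\Phi-6\}$. ∎

**Theorem 4.1.** Suppose that (P) has an optimal solution and that $K\ge\max\{2,\kappa(A)\}$. Within $2n+1$ rounds, and hence with at most $4n+2$ auxiliary problems, the algorithm finds a set $N$ such that every optimal pair has $x_j^*=0$ for $j\in N$ and $s_j^*=0$ for $j\notin N$.

**Proof.** By the two propositions, a round takes $\Phi$ to at most

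$$1+\max\{\Phi-4,\ (\Phi+2)-6\}=\Phi-3 .$$

Initially $\Phi=f_P(\infty)+f_D(\infty)\le6n$. If the algorithm has not stopped earlier, $\Phi$ is negative after $2n+1$ rounds. This means that for each $k<r$, either $\alpha_{k+1}=0$ or $\beta_k=0$.

Let $k$ be the largest index with $\alpha_k=0$. If $k<r$ then $\alpha_{k+1}>0$, so $\beta_k=0$. If $k=r$ then $\beta_k=0$ by definition. Since the chain is valid, $N=N_k$ has the required property. ∎

It remains to obtain the solutions themselves and to dispense with the knowledge of $\kappa$.

**Theorem 4.2.** Let $A,b,c$ be real, and suppose that (P) has an optimal solution. Without a starting point or a bound on $\kappa=\kappa(A)$, an exact optimal pair can be computed deterministically in

$$O(n^{3/2}\log n\kappa)$$

iterations on problems with $5n+1$ variables. The remaining work is dominated by $O(n\log n\kappa)$ Gaussian eliminations on matrices of order $O(n)$. If a bound $K\ge\max\{2,\kappa\}$ is given, at most $12n+6$ auxiliary problems are needed.

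**Proof.** First let $K\ge\max\{2,\kappa\}$, and find $N$ by theorem 4.1. By complementary slackness, the primal optimal set is

$$\{x\ge0:Ax=b,\ x_N=0\}.$$

After dependent equations are removed, this is a feasible region in standard form in $\mathbb R^n$. Every circuit vector of its matrix is a circuit vector of $A$, so its circuit imbalance is at most $K$.

Over this region, minimize $\tilde c^Tx$, where $\tilde c_j:=(2K)^{-j}$. A minimizer exists because the region is nonempty and $\tilde c\ge0$. We claim that it is unique. If $g$ is a circuit vector whose first nonzero component is $g_j$, then (C1) gives

$$|\tilde c^Tg|\ge\tilde c_j|g_j|\Bigl(1-\frac K{2K-1}\Bigr)>0 .$$

Suppose $x\ne x'$ are both minimizers, and decompose $x'-x$ by (C3). For each term $g$ the point $x+g$ is feasible, so $\tilde c^Tg\ge0$. These numbers sum to zero, so all of them vanish, a contradiction.

Apply theorem 4.1 to this second problem, obtaining a set $N'$. Its minimizer $\tilde x$ vanishes on $N'$, and all its optimal dual slacks vanish outside $N'$. Every solvable linear program has a strictly complementary optimal pair [7], so $\tilde x$ is positive outside $N'$.

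Every feasible point of the second problem that vanishes on $N'$ is optimal, and thus equals $\tilde x$. It follows that $\tilde x$ is the only solution of the equations $Ax=b$, $x_N=0$, $x_{N'}=0$. Indeed, a short move from $\tilde x$ toward another solution would remain nonnegative. One elimination therefore gives $\tilde x$.

The dual optimal set is $\{s\ge0:Fs=Fc,\ s_j=0\text{ for }j\notin N\}$. By (C2), the same procedure finds a point $\tilde s$ in it. In all we have made three runs of the algorithm, with at most $12n+6$ auxiliary problems and $O(n^{3/2}\log nK)$ iterations.

If no bound on $\kappa$ is known, try $K=n,n^2,n^4,\dots$ in turn. Accept the outcome of a trial only if it is an optimal pair, which can be checked directly. By remark b) of section 3, every trial takes $O(n^{3/2}\log nK)$ iterations and $O(n)$ eliminations. The first trial with $K\ge\kappa$ succeeds, and it has $K\le\max\{n,\kappa^2\}$. Since $\log K$ doubles from one trial to the next, the bounds follow by summation. ∎

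**Corollary 4.1.** Suppose that (P) has an optimal solution. The following numbers of iterations suffice to solve it exactly.

* (i) $O(\sqrt n\,\min\{L,\ n\log n\kappa\})$, for integer data of size $L$ and a starting pair as in [8].
* (ii) $O(n^{3/2}\log n\bar\chi^*)$, after $O(m^2n^2+n^3)$ arithmetic operations of preprocessing.
* (iii) $O(\sqrt n\,L_A)$ with $L_A:=mn\log nU$, if $A$ is a nonzero integer matrix with entries of absolute value at most $U$.
* (iv) $O(n^{3/2}\log n)$, if $A$ is totally unimodular.

**Proof.** For (i), alternate the iterations of theorem 4.2 with those of [8] on the original problem, and stop when either method finishes.

For (ii), it is shown in [2] that a positive diagonal matrix $D$ with $\bar\chi(AD)\le n\,\bar\chi^*(A)^3$ can be computed in $O(m^2n^2+n^3)$ operations. Apply theorem 4.2 to the rescaled problem, using $\kappa(AD)\le\bar\chi(AD)$.

By Cramer's rule, a tableau entry is a ratio of $m\times m$ subdeterminants of $A$. In case (iii), Hadamard's inequality gives $\kappa\le(\sqrt m\,U)^m$. In case (iv), $\kappa=1$. ∎

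The inequalities in proposition 2.1 may be solved by any other method. Jiang, Kyng and Zöcklein [10, Theorem 1.1] consider a feasible standard-form problem with $n$ variables and full row rank, whose data are bounded by $W$ and whose feasible points are bounded by $R'$ in the maximum norm. Their randomized algorithm finds a nonnegative point with objective value at most $\varepsilon$ above the optimum and with equation residual at most $\varepsilon$ in the 1-norm. Its expected time is $n^{\omega+o(1)}\log(R'W/\varepsilon)$.

**Corollary 4.2.** If (P) has an optimal solution, an exact optimal pair can be computed in $n^{\omega+1+o(1)}\log n\kappa$ expected arithmetic operations.

**Proof.** In place of the proof of proposition 2.1, apply the result just quoted, with $\varepsilon=1/(2R)$, to minimizing $t$ subject to

$$G(z^+-Re)+te-w=h+e/R,\qquad z^++z^-=2Re,\qquad t+t'=2R,$$

with all variables nonnegative. These equations have full row rank. They are feasible with $z^+=Re$ and $t=2R$, and the data and all feasible points are bounded by a polynomial in $nR$. Under (2) the optimal value is zero, so $z:=z^+-Re$ satisfies $Gz\ge h+e/R-2\varepsilon e=h$.

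Each auxiliary problem thus costs $n^{\omega+o(1)}\log nK$ expected operations. Echelon forms, and hence adapted bases and the other eliminations, can be computed in $n^{\omega+o(1)}$ operations [9]. A trial has $O(n)$ stages, and we sum over the trials as before. ∎

The corresponding bound in [4], which is deterministic, is $mn^{\omega+1+o(1)}\log n\kappa$.

**Remarks**

a) The proof of theorem 4.1 bounds the number of rounds by $1+(f_P(\infty)+f_D(\infty))/3$, for any optimal pair. For integer data, the positive components of a basic optimal pair lie between $2^{-O(L)}$ and $2^{O(L)}$, so this is $O(1+L/\log\Gamma)$. Hence, if $\kappa\le K\le2^{O(L)}$, the algorithm of section 3 by itself finds $N$ in $O(\sqrt n\,L)$ iterations.

b) Theorem 4.1 of [8] limits the order of convergence of methods that drive one potential function to $-\infty$ by primal or dual steps. It does not apply here, because each potential function is abandoned after $O(\sqrt n\log nK)$ steps.

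## 5. Concluding remarks

Our constants are large, and we have not tried to reduce them. The auxiliary problems are built from tableaus and need not inherit the sparsity of $A$. The bounds count iterations and real operations, and we make no claim about bit complexity or practical speed.

Two questions seem natural. The first is whether the number of stages can be made nearly proportional to $\min\{m,n-m\}$. The second is whether consecutive auxiliary problems can share work, so that most stages take fewer than $\sqrt n$ iterations.
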